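\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LW}{\mathrm{LW}}

\title{A $(2+\ln 2)$-Approximation for Envy-Free Pricing in Matching Markets with Budgets at Least the Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller of $m$ indivisible items who faces $n$ buyers. Buyer $i$ has a budget $b_i$ and the same valuation $v_i$ for all items in her preference-set. When $b_i\ge v_i$ for all $i$, Colini-Baldeschi, Leonardi and Zhang gave envy-free item prices that $4$-approximate the optimal bundle-price envy-free revenue. We lower this factor to $2+\ln 2<2.694$ with a polynomial-time algorithm, which also admits buyers with $b_i<v_i$ as long as their budgets are distinct. The guarantee holds against the larger benchmark of optimal liquid welfare, where it is the best possible for item prices. Against the bundle-price optimum, item prices cannot beat $5/2$. If $b_i\ge 2v_i$ for all $i$, or if the budgets are generic, the factor becomes $2$, which is optimal for item prices against both benchmarks.

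When $b_i<v_i$ for all $i$ and at most $\tau$ buyers share a budget, the same algorithm is a $(3\tau/2+2)$-approximation to the bundle-price optimum. For $\tau\ge2$, item prices cannot beat $3\tau/2+1$. With no bound on $\tau$, this case is NP-hard to approximate within $\max\{n,m\}^{1-\delta}$ for every fixed $\delta\in(0,1)$, even with bundle prices. Hence the $4$-approximation claimed for it by the same authors cannot be achieved in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

This paper asks how much revenue envy-free prices can raise in a matching market with budgets. Picture a seller who owns $m$ distinct items and knows her $n$ customers well. Buyer $i$ cares only about the items in a \emph{preference-set} $S_i$. Each of them is worth $v_i$ to her, and she can spend at most $b_i$ in total. The seller decides who receives which items and how much each buyer pays. A buyer's utility is the value she receives minus her payment, provided that the payment is within her budget.

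The outcome should be fair, and there are two usual ways to make this precise. Under \emph{bundle pricing}, the seller prices only the bundles that she hands out, and no buyer may prefer another buyer's bundle at that buyer's price. Under \emph{item pricing}, every item carries a price, and each buyer must receive a best affordable set among all sets of items. The second requirement is stronger. The most demanding goal is therefore to use item prices while competing with the best revenue of bundle prices, which we denote by $\OPT$.

For identical items, Feldman et al.~\cite{FFLS} approximate $\OPT$ within a factor of $2$ using bundle prices. In matching markets, Colini-Baldeschi et al.~\cite{CLSZ} showed that a factor $\min\{n,m\}^{1/2-\delta}$ is NP-hard to achieve. Colini-Baldeschi, Leonardi and Zhang~\cite{CLZ} then isolated two scenarios. If $b_i\ge v_i$ for every buyer, they give a $4$-approximation with item prices. If $b_i<v_i$ for every buyer, they state a $4$-approximation with bundle prices. We know of no later improvement in either scenario. Here we improve and extend the first result. We also show that the second fails as stated, and we replace it by a bound that is nearly tight for item prices.

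\subsection{Our results}

Let $\LW$ be the optimal \emph{liquid welfare}, that is, the largest revenue that could be collected if envy were ignored. Clearly $\OPT\le\LW$. Call buyer $i$ \emph{low-budget} if $b_i<v_i$, and let $\tau$ be the largest number of low-budget buyers who have the same budget. The first scenario of~\cite{CLZ} is the case $\tau=0$.

We give one polynomial-time algorithm. It returns an item-price envy-free outcome in every market, and it has the following guarantees.

\begin{itemize}
\item If $\tau\le1$, and in particular if $b_i\ge v_i$ for all $i$, it is a $(2+\ln2)$-approximation to $\LW$. If $b_i\ge\kappa v_i$ for all $i$, where $\kappa\in[1,2]$, the factor is $2+\ln(2/\kappa)$ (Theorem~\ref{thm:main}).
\item If the market is \emph{tie-free} (Definition~\ref{def:tiefree}), it is a $2$-approximation to $\LW$, however the budgets compare with the valuations. Almost every budget vector gives a tie-free market (Theorem~\ref{thm:main}).
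\item If $b_i<v_i$ for all $i$, it is a $(3\tau/2+2)$-approximation to $\OPT$. If moreover the budgets are distinct, it is a $5/2$-approximation to $\LW$ (Theorem~\ref{thm:low}).
\end{itemize}

The table compares these factors with our lower bounds (Theorem~\ref{thm:limits}). The lower bounds apply to every item pricing, regardless of running time.

\begin{center}
\begin{tabular}{llll}
\hline
Markets & Benchmark & Our algorithm & Lower bound\\
\hline
all $b_i\ge v_i$ & $\LW$ & $2+\ln 2$ & $2+\ln2$\\
all $b_i\ge v_i$ & $\OPT$ & $2+\ln 2$ & $5/2$\\
all $b_i\ge 2v_i$ & $\LW$ or $\OPT$ & $2$ & $2$\\
tie-free & $\LW$ or $\OPT$ & $2$ & $2$\\
all $b_i<v_i$, and $\tau\ge2$ & $\OPT$ & $3\tau/2+2$ & $3\tau/2+1$\\
\hline
\end{tabular}
\end{center}

We do not close the gaps in the second and last rows. We also leave open whether bundle prices allow better factors in the first four rows.

In the last row, bundle prices cannot remove the dependence on $\tau$. When $b_i<v_i$ for all $i$, it is NP-hard to approximate $\OPT$ within $\max\{n,m\}^{1-\delta}$ for any fixed $\delta\in(0,1)$ (Theorem~\ref{thm:hard}). This raises the exponent in~\cite{CLSZ} from $1/2$ to $1$. Example~\ref{ex:counter} is an explicit market on which the algorithm of~\cite{CLZ} for this scenario has an unbounded ratio. That paper attributes the hardness of the general problem to the interaction of the two classes of buyers. Our results locate it in equal budgets among low-budget buyers: without them, any mixture of the two classes admits a constant factor.

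The algorithm first computes prices at which all items can be allocated. These prices collect $\LW/2$, but a buyer may be envious if one more item would use up exactly her whole budget. A small price increase removes this envy at the cost of at most one item per buyer. The key observation is that a buyer who loses an item, and whose liquid welfare is then poorly covered, is willing to pay much more for a single item. We recover this amount by multiplying all prices by a common factor $\theta$. Integrating the revenue against $d\theta/\theta$ on $[1,2]$ produces the term $\ln 2$.

\subsection{Related work}

\textit{Envy-free pricing.} Envy between bundles goes back to Foley~\cite{Foley} and Varian~\cite{Varian}. Guruswami et al.~\cite{GHKKKM} studied revenue maximization with envy-free item prices. Bounding a sum of values by the best of many uniform prices is a standard argument in this area, as are the equal-revenue examples that make it tight. We use both on a price range of ratio two.

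\textit{Revenue-maximization.} Besides their $2$-approximation, Feldman et al.~\cite{FFLS} prove NP-hardness for identical items, and show that item prices can lose a factor of order $m$ against bundle prices. Br\^anzei et al.~\cite{BFMZ} give an FPTAS for the optimal item-price revenue with identical items. The closest work to ours is~\cite{CLZ}, whose model and two scenarios we adopt.

\textit{Markets with budgets.} Liquid welfare was introduced by Dobzinski and Paes Leme~\cite{DPL}, who approximate it within a factor of $2$ by clearing the market for one divisible good. For several divisible goods, the first-price pacing equilibrium of Conitzer et al.~\cite{FPPE} and related equilibria collect half of the first-best revenue~\cite{AK,CIS,LSW}. Our Lemma~\ref{lem:dual} is a discrete form of the charging argument behind such bounds. Those results allocate fractions of goods, so they do not face the ties that we have to handle. Generic budgets have been used before to restore equilibrium with indivisible goods, for instance by Babaioff, Nisan and Talgam-Cohen~\cite{BNT} in markets where money has no value.

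\textit{Ascending price auctions.} The algorithms of~\cite{CLZ} are ascending auctions inspired by Ausubel~\cite{Ausubel}. From~\cite{CLZ} we take the idea of moving just above a critical price along alternating paths, and the observation that each buyer then gives up at most one item. We find the critical prices with the matroid greedy algorithm~\cite{Edmonds}, reading them off alternating paths as is usual in assignment markets~\cite{SS}. The new ingredients are the scaling step with its analysis, and the treatment of equal budgets in Section~\ref{sec:low}.

\section{Preliminaries}

A market consists of a set $I$ of $n$ buyers and a set $J$ of $m$ items. Buyer $i$ has a preference-set $S_i\subseteq J$, a valuation $v_i>0$ and a budget $b_i$. Numbers are rational whenever running time is discussed. The utility of buyer $i$ for a bundle $X$ at payment $p$ is
\[
u_i(X,p)=\begin{cases}v_i\,|X\cap S_i|-p&\text{if }p\le b_i,\\-\infty&\text{otherwise.}\end{cases}
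\]
An \emph{outcome} $\langle\mathbf X,\mathbf p\rangle$ consists of pairwise disjoint bundles $X_i$ and payments $p_i\ge0$ with $u_i(X_i,p_i)\ge0$ for all $i$. Its revenue is $\sum_i p_i$. The outcome is
\begin{itemize}
\item \emph{envy-free} if there are nonnegative item prices such that, for every $i$, the payment $p_i$ is the total price of $X_i$, and no set of items gives $i$ a higher utility at its total price;
\item \emph{pairwise envy-free} if $u_i(X_i,p_i)\ge u_i(X_h,p_h)$ for all $i,h\in I$.
\end{itemize}
These are the item-price and the bundle-price notions, and the first implies the second. Let $\OPT$ be the supremum of the revenue over pairwise envy-free outcomes, and let
\[
\LW=\max\Big\{\sum_{i\in I}\min\{b_i,\,v_i|Z_i|\}\ :\ Z_i\subseteq S_i\text{ pairwise disjoint}\Big\}.
\]
No outcome has revenue above $\LW$, so $\OPT\le\LW$.

We assume that $b_i>0$ and $S_i\ne\emptyset$ for all $i$, and that every item lies in some preference-set. This loses no generality. Deleting the other buyers, and then the unwanted items, decreases neither benchmark. All our prices are positive, so the deleted buyers are content with nothing, and the deleted items can be given any positive price.

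\subsection{Bids and ties}

We describe buyer $i$ by $m+1$ \emph{bids} $(i,1),\dots,(i,m+1)$. The \emph{weight} of the bid $(i,k)$ is
\[
w(i,k)=\min\{v_i,\ b_i/k\},
\]
the highest price per item at which she accepts $k$ items. Her \emph{demand} at a price $p>0$ is
\[
D_i(p)=|\{k: w(i,k)\ge p\}|.
\]
The bid $(i,k)$ is \emph{firm} if $b_i/k<v_i$. In this case the buyer strictly gains from the $k$th item even when the price equals $w(i,k)$. Buyer $i$ is low-budget exactly when $(i,1)$ is firm.

\begin{definition}\label{def:tiefree}
A market is \emph{tie-free} if no two firm bids have the same weight.
\end{definition}

The firm bids of a single buyer have distinct weights. A market is therefore tie-free unless $b_i/k=b_h/\ell$ for some $i\ne h$ and $k,\ell\le m+1$. The budget vectors that satisfy such an equation form a set of measure zero.

\subsection{Graph representation}

Consider the bipartite graph that joins every bid of buyer $i$ to every item of $S_i$. A set of bids is \emph{matchable} if some matching of this graph covers it.

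Order the bids by nonincreasing weight. Among bids of equal weight, list first the firm bids $(i,k)$ with $k\ge2$, then the firm bids with $k=1$, and then the other bids by increasing $k$. Break any remaining ties arbitrarily. The bids of each buyer then appear by increasing $k$.

Scan the bids in this order, and accept a bid if, together with the bids already accepted, it forms a matchable set. Fix a matching of the accepted bids, called the \emph{greedy matching}. Let $Y_i\subseteq S_i$ be the set of items matched to bids of $i$, and let $y_i=|Y_i|\le m$.

All bids of a buyer have the same neighbors, so once one of them is rejected, so are the later ones. The first rejected bid of $i$ is thus $r_i=(i,y_i+1)$. If $y_i\ge1$, her last accepted bid is $a_i=(i,y_i)$.

Finally, form a directed graph on the buyers, with an arc $i\to h$ whenever $S_i\cap Y_h\ne\emptyset$. Let $N(i)$ be the set of buyers reachable from $i$ using at least one arc. Every $h\in N(i)$ has $y_h\ge1$, and every buyer $h$ with $y_h\ge1$ has a loop $h\to h$.

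\section{A price-scaling algorithm for $b_i\ge v_i$}\label{sec:high}

This section describes the algorithm and proves the factor $2+\ln2$ for all markets with $\tau\le1$, which include those with $b_i\ge v_i$ for every buyer. Statements that carry no explicit hypothesis hold in every market, and we use them again in Section~\ref{sec:low}.

\subsection{Critical prices}

\begin{lemma}\label{lem:exchange}
The sets $Y_i$ partition $J$. If $h\in N(i)$, then $a_h$ precedes $r_i$ in the order of the bids.
\end{lemma}

\begin{proof}
Since $r_i$ was rejected, no matchable set contains $r_i$ together with all the accepted bids that precede it. An unmatched item $j\in S_i$ could be matched to $r_i$, which would give such a set. So every item is matched.

The second claim is clear if $h=i$. Otherwise take a simple path $i=h_0\to\dots\to h_t=h$. For $s=1,\dots,t$, move an item of $S_{h_{s-1}}\cap Y_{h_s}$ from $h_s$ to $h_{s-1}$. Buyer $i$ gains one item, buyer $h$ loses one, and all other counts stay the same. Hence the set of accepted bids, with $a_h$ replaced by $r_i$, is matchable. This is possible only if $a_h$ precedes $r_i$.
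\end{proof}

In particular $N(i)\neq\emptyset$ for every $i$, so the following prices are well defined and positive.

\begin{definition}
The \emph{critical price} of buyer $i$ is $\pi_i=\min_{h\in N(i)}w(a_h)$. The critical price of an item $j\in Y_i$ is $\rho_j=\pi_i$.
\end{definition}

\begin{lemma}\label{lem:prices}
For every buyer $i$ the following hold.
\begin{enumerate}
\item[(a)] If $i\to h$, then $\pi_i\le\pi_h$. Hence $\rho_j\ge\pi_i$ for all $j\in S_i$.
\item[(b)] We have $w(r_i)\le\pi_i$. If $y_i\ge1$, then $\pi_i\le w(a_i)$.
\item[(c)] If $v_i>\pi_i$, then $b_i\le(y_i+1)\pi_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
An arc $i\to h$ gives $N(h)\subseteq N(i)$, which proves (a). The first inequality of (b) follows from Lemma~\ref{lem:exchange}, and the second from the loop at $i$. Part (c) follows from $\min\{v_i,b_i/(y_i+1)\}=w(r_i)\le\pi_i$.
\end{proof}

The only obstacle to selling $Y_i$ at the critical prices is equality in (c). Call $i$ \emph{blocked} if $v_i>\pi_i$ and $b_i=(y_i+1)\pi_i$, that is, if $r_i$ is firm and has weight $\pi_i$. Let $U$ be the set of buyers who can be reached from a blocked buyer by a path, possibly of length zero, along which $\pi$ is constant. We will raise the prices of these buyers slightly. Those who then lose an item form the set
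\[
T=\{i\in U:\ y_i\ge1\text{ and }w(a_i)=\pi_i\}.
\]

\begin{lemma}\label{lem:ties}
Let $i\in T$, and let $f$ be a blocked buyer with a path to $i$ along which $\pi$ is constant.
\begin{enumerate}
\item[(a)] We have $v_i>\pi_i$ and $b_i=y_i\pi_i$.
\item[(b)] If $y_i=1$, then $y_f=0$ and $b_f=b_i$, and both $i$ and $f$ are low-budget.
\end{enumerate}
Moreover, $T=\emptyset$ if the market is tie-free, and $y_i\ge2$ for all $i\in T$ if $\tau\le1$.
\end{lemma}

\begin{proof}
Since $i$ has a loop, $i\in N(f)$. By Lemma~\ref{lem:exchange}, $a_i$ precedes $r_f$. Both bids have weight $\pi_i$, and $r_f$ is firm. By our ordering of equal weights, $a_i$ is firm too. This proves (a), and it shows that the market is not tie-free.

If $y_i=1$, every firm bid of the same weight that follows $a_i$ has the form $(h,1)$. Hence $y_f=0$ and $b_f=\pi_i=b_i$. The first bids of $i$ and $f$ are firm, so both buyers are low-budget. They are distinct because $y_f\ne y_i$, and so $\tau\ge2$.
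\end{proof}

\subsection{Detailed description and selling procedure}

The selling procedure $\textsc{Sell}(\mathbf q)$ takes a positive number $q_i$ for each buyer. It gives every item of $Y_i$ the price $q_i$, and it sells to buyer $i$ any $\min\{y_i,D_i(q_i)\}$ items of $Y_i$. The remaining items stay unsold.

\begin{lemma}\label{lem:sell}
Suppose that $q_i\ge\pi_i$ for all $i$, with strict inequality for blocked buyers, and that $q_i\le q_h$ for every arc $i\to h$. Then $\textsc{Sell}(\mathbf q)$ is an envy-free outcome.
\end{lemma}

\begin{proof}
Fix $i$ and let $s=\min\{y_i,D_i(q_i)\}$. If $s\ge1$, then $w(i,s)\ge q_i$, so $sq_i\le b_i$ and $q_i\le v_i$. In all cases her utility is $s(v_i-q_i)\ge0$.

By the condition on the arcs, every item of $S_i$ costs at least $q_i$. An affordable set with $t\ge1$ items of $S_i$ therefore satisfies $tq_i\le b_i$, and it has utility at most $t(v_i-q_i)$. This is at most zero if $q_i\ge v_i$, so assume $q_i<v_i$. Then $w(i,t)\ge q_i$, and so $t\le D_i(q_i)$. Also, Lemma~\ref{lem:prices}(c) gives
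\[
b_i\le(y_i+1)\pi_i\le(y_i+1)q_i .
\]
The first inequality is strict unless $i$ is blocked, and in that case the second is strict. Hence $t\le y_i$. Thus $t\le s$, and the set is no better than her own.
\end{proof}

Algorithm~\ref{alg} calls the selling procedure once with the prices raised slightly on $U$, and once for each relevant scaling of all the critical prices.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Compute the greedy matching, the critical prices $\pi_i$ and the set $U$.
\State Let $\epsilon$ be the largest number in $(0,1]$ such that $w'\ge(1+\epsilon)w$ for all bid weights $w<w'$.
\State Set $q^0_i=(1+\epsilon)\pi_i$ for $i\in U$, and $q_i^0=\pi_i$ for $i\notin U$.
\State Let $\Theta$ be the set of all ratios $w(i,k)/\pi_i$ that exceed $1$.
\State \Return an outcome of largest revenue among $\textsc{Sell}(\mathbf q^0)$ and $\textsc{Sell}(\theta\boldsymbol\pi)$, $\theta\in\Theta$.
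\end{algorithmic}
\caption{A price-scaling algorithm for matching markets}\label{alg}
\end{algorithm}

There are $n(m+1)$ bids. Each requires one search for an augmenting path and contributes at most one element to $\Theta$. The algorithm therefore runs in polynomial time.

\subsection{Main result}

Let $\ALG$ be the revenue of Algorithm~\ref{alg}. Put $x_i=y_i-1$ for $i\in T$ and $x_i=y_i$ for $i\notin T$, and define
\[
R_0=\sum_{i\in I}x_i\pi_i,\qquad R(\theta)=\theta\sum_{i\in I}\pi_iD_i(\theta\pi_i).
\]
We need two lemmata. One bounds $\ALG$ from below, and the other bounds $\LW$ from above.

\begin{lemma}\label{lem:revenue}
We have $\ALG\ge R_0$, and $\ALG\ge R(\theta)$ for every real $\theta>1$.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that $w(i,x_i)\ge q_i^0$ whenever $x_i\ge1$. If $i\notin U$, this is Lemma~\ref{lem:prices}(b). If $i\in U\setminus T$, then $w(i,x_i)=w(a_i)>\pi_i$. If $i\in T$, then $w(i,x_i)>\pi_i$ by Lemma~\ref{lem:ties}(a). Since $\pi_i$ is itself a bid weight, in the last two cases $w(i,x_i)\ge(1+\epsilon)\pi_i$.

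Let $\theta>1$. Since $w(r_i)\le\pi_i$, we have $D_i(\theta\pi_i)\le y_i$. Hence $R(\theta)$ is the revenue of $\textsc{Sell}(\theta\boldsymbol\pi)$. If $R(\theta)>0$, then $\Theta$ has an element that is at least $\theta$. Let $\theta'$ be the least one. Then $D_i(\theta'\pi_i)=D_i(\theta\pi_i)$ for all $i$, and so $R(\theta)\le R(\theta')\le\ALG$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\sigma_i=\max_{s\in\mathbb Z_{\ge0}}\big(\min\{b_i,sv_i\}-s\pi_i\big)$. Then
\[
\LW\le\sum_{i\in I}(y_i\pi_i+\sigma_i),\qquad\text{and}\qquad\sigma_i\le y_i\pi_i\ \text{ for all }i.
\]
\end{lemma}

\begin{proof}
Let the sets $Z_i\subseteq S_i$ be pairwise disjoint. By Lemma~\ref{lem:prices}(a),
\[
\min\{b_i,v_i|Z_i|\}\le\sigma_i+|Z_i|\pi_i\le\sigma_i+\sum_{j\in Z_i}\rho_j .
\]
Summing over $i$ and using $\sum_{j\in J}\rho_j=\sum_iy_i\pi_i$ gives the first claim. If $v_i\le\pi_i$, then $\sigma_i=0$. Otherwise $\sigma_i\le\max\{0,b_i-\pi_i\}\le y_i\pi_i$ by Lemma~\ref{lem:prices}(c).
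\end{proof}

We now establish envy-freeness, and then the approximation factor.

\begin{theorem}\label{thm:ef}
In every market, Algorithm~\ref{alg} returns an envy-free outcome.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:sell}. For $\theta\boldsymbol\pi$ with $\theta>1$ they follow from Lemma~\ref{lem:prices}(a). For $\mathbf q^0$, all blocked buyers are in $U$, so only the condition on an arc $i\to h$ needs proof. If $i\notin U$, then $q^0_i=\pi_i\le\pi_h\le q^0_h$. If $i\in U$ and $\pi_h=\pi_i$, then $h\in U$ and $q^0_h=q^0_i$. If $i\in U$ and $\pi_h>\pi_i$, then $q^0_h\ge\pi_h\ge(1+\epsilon)\pi_i=q^0_i$.
\end{proof}

\begin{theorem}\label{thm:main}
The revenue of Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}
\item[(i)] If $\tau\le1$, and in particular if $b_i\ge v_i$ for all $i$, then $\OPT\le\LW\le(2+\ln2)\,\ALG$.
\item[(ii)] If $\kappa\in[1,2]$ and $b_i\ge\kappa v_i$ for all $i$, then $\LW\le\big(2+\ln(2/\kappa)\big)\ALG$.
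\item[(iii)] If the market is tie-free, then $\LW\le2\,\ALG$.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound the terms of Lemma~\ref{lem:dual} one buyer at a time. If $i\notin T$, then $x_i=y_i$, and so $y_i\pi_i+\sigma_i\le2x_i\pi_i$. In a tie-free market $T=\emptyset$ by Lemma~\ref{lem:ties}. Hence $\LW\le2R_0\le2\,\ALG$, which is (iii).

We prove (i) and (ii) together, taking $\kappa=1$ in (i). In both cases $\tau\le1$, and $w(i,1)\le b_i/\kappa$ for all $i$. Let $i\in T$ and put $\lambda_i=w(i,1)/\pi_i$. By Lemma~\ref{lem:ties} we have $y_i\ge2$, $b_i=y_i\pi_i$ and $v_i>\pi_i$. Therefore
\[
1<\lambda_i\le y_i/\kappa .
\]
In the maximum that defines $\sigma_i$, the choice $s=1$ gives $(\lambda_i-1)\pi_i$. Every other choice gives at most $(y_i-2)\pi_i$. Since $x_i=y_i-1$, we get
\[
y_i\pi_i+\sigma_i\le2x_i\pi_i+e_i\pi_i,\qquad\text{where }e_i=\max\{0,\ \lambda_i-y_i+1\}.
\]
Summing over all buyers yields
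\begin{equation}\label{eq:excess}
\LW\le2R_0+\sum_{i\in T}e_i\pi_i .
\end{equation}

Since $y_i\ge2$ and $\kappa\ge1$, we have both
\[
\lambda_i-y_i+1\le\lambda_i-1\qquad\text{and}\qquad\lambda_i-y_i+1\le1-y_i\Big(1-\frac1\kappa\Big)\le\frac2\kappa-1 .
\]
The right-hand sides are nonnegative, and $D_i(\theta\pi_i)\ge1$ for $\theta\le\lambda_i$. Hence
\[
e_i\le\min\{\lambda_i,2/\kappa\}-1\le\int_1^{2/\kappa}D_i(\theta\pi_i)\,d\theta .
\]
Substituting into \eqref{eq:excess} and applying Lemma~\ref{lem:revenue}, we conclude that
\[
\LW\le2R_0+\int_1^{2/\kappa}R(\theta)\,\frac{d\theta}{\theta}\le\Big(2+\ln\frac2\kappa\Big)\ALG .\qedhere
\]
\end{proof}

\section{The price-scaling algorithm for $b_i<v_i$}\label{sec:low}

In this section all buyers are low-budget, and several of them may have the same budget. Liquid welfare is then out of reach. If two such buyers have equal budgets and there is only one item, then $\OPT=0<\LW$. We therefore compare with $\OPT$ directly.

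\subsection{Equal budgets}

Bundle prices can resolve a tie in a way that item prices cannot. A richer buyer can be given several items at a total price above the tied budget, after which she no longer envies the single items sold to others.

\begin{example}\label{ex:counter}
There are $m\ge2$ items, and all valuations equal $3$. For $j=1,\dots,m$, buyer $j$ has budget $1$ and wants only item $j$. Buyer $0$ has budget $3/2$ and wants every item. Sell $\{1,2\}$ to buyer $0$ for $3/2$, and sell item $j$ to buyer $j$ for $1$ whenever $j\ge3$. Buyers $1$ and $2$ cannot afford the pair, and buyer $0$ prefers it to any single item. The outcome is pairwise envy-free, so $\OPT\ge m-1/2$.

Now run Algorithm~4 of~\cite{CLZ}. Its first critical price is $1$. At this price all $m+1$ buyers form one group, which cannot be given one item each. The algorithm then serves only buyers whose budget exceeds $1$, and it earns at most $3/2$. The step that fails in~\cite[Appendix~E]{CLZ} is the assertion that the buyers dropped in this way receive nothing in an optimal outcome.
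\end{example}

The loss in this example grows with the number of equal budgets. We show that Algorithm~\ref{alg} loses only a factor linear in that number. The proof follows chains of displaced buyers in a pairwise envy-free outcome. It charges each budget value at which a tie matters to a separate item, matched to a buyer who contributes to $R_0$.

\subsection{Main result}

The next two theorems are proved in Appendices~\ref{app:low} and~\ref{app:hard}.

\begin{theorem}\label{thm:low}
If $b_i<v_i$ for all $i$, then the envy-free outcome of Algorithm~\ref{alg} satisfies
\[
\OPT\le\Big(\frac{3\tau}2+2\Big)\ALG .
\]
If in addition the budgets are distinct, then $\LW\le\frac52\ALG$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a pairwise envy-free outcome with revenue at least $\OPT/\max\{n,m\}^{1-\delta}$. This holds even if all valuations equal $3$ and all budgets lie in $\{1,2\}$.
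\end{theorem}

Since $\tau\le n$, Theorem~\ref{thm:hard} also excludes a polynomial-time algorithm with factor $O(\tau^{1-\delta})$ for all $\tau$, unless $\mathrm P=\mathrm{NP}$.

\appendix

\section{Revenue guarantee for $b_i<v_i$}\label{app:low}

Assume that $b_i<v_i$ for all $i$, so that $w(i,k)=b_i/k$ for every bid. By Lemma~\ref{lem:prices}(b) for $i\notin T$, and by Lemma~\ref{lem:ties}(a) for $i\in T$,
\begin{equation}\label{eq:budget}
b_i\le(x_i+1)\pi_i\qquad\text{for all }i .
\end{equation}
Call buyer $i$ \emph{active} if $x_i\ge1$ and \emph{idle} if $x_i=0$. An idle buyer $h$ with $Y_h\ne\emptyset$ belongs to $T$, and she has $y_h=1$ and $b_h=\pi_h$.

Call an item \emph{active} if it lies in $Y_i$ for an active buyer $i$, and let $L$ be the total critical price of the active items. An active buyer $i\in T$ has $b_i\ge2\pi_i$, and so $D_i(2\pi_i)\ge1$. By Lemma~\ref{lem:revenue},
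\begin{equation}\label{eq:L}
L=R_0+\sum_{i\in T\text{ active}}\pi_i\le R_0+\tfrac12R(2)\le\tfrac32\ALG .
\end{equation}

Fix a pairwise envy-free outcome $\langle\mathbf Z,\mathbf p\rangle$. Call $i$ a \emph{winner} if $Z_i\cap S_i\neq\emptyset$. Only winners pay a positive amount. Let $W$ be the set of idle winners, and choose an item $z(i)\in Z_i\cap S_i$ for each $i\in W$. These items are distinct. By \eqref{eq:budget} and Lemma~\ref{lem:prices}(a),
\begin{equation}\label{eq:z}
b_i\le\pi_i\le\rho_{z(i)}\qquad\text{for all }i\in W .
\end{equation}

\begin{lemma}\label{lem:winner}
If $i\in W$, $z(i)\in S_h$ and $b_h\ge b_i$, then $h$ is a winner.
\end{lemma}

\begin{proof}
Buyer $h$ can afford $Z_i$, so $u_h(Z_h,p_h)\ge u_h(Z_i,p_i)\ge v_h-b_h>0$.
\end{proof}

Suppose that $i\in W$ and that $z(i)$ is not active. Then $Y_h=\{z(i)\}$ for an idle buyer $h$, and $b_h=\rho_{z(i)}\ge b_i$. By Lemma~\ref{lem:winner}, $h\in W$. We call $h$ the \emph{successor} of $i$, where $h=i$ is allowed. Since $z$ is injective, every buyer is the successor of at most one buyer.

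Call a member of $W$ a \emph{source} if she is nobody's successor. The chain of successors that starts at a source never repeats a buyer, and the chains of different sources are disjoint. Each such chain ends at a buyer $i$ for whom $z(i)$ is active. We call $z(i)$ the \emph{terminal item} of the source. Different sources have different terminal items. Budgets do not decrease along a chain, so by \eqref{eq:z} the critical price of the terminal item is at least the budget of the source.

Let $W'=\{h\in W:y_h=1\}$, and let $P=\{b_h:h\in W'\}$ be the set of distinct budgets that occur in $W'$.

\begin{lemma}\label{lem:idle}
$\sum_{i\in W}b_i\le L+(\tau-1)\sum_{\beta\in P}\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:z}, the buyers $i\in W$ for whom $z(i)$ is active have total budget at most $L$. Each other member of $W$ has her own successor in $W'$, whose budget is at least hers. It remains to bound $\sum_{h\in W'}b_h$. We have $W'\subseteq T$. For each $\beta\in P$, Lemma~\ref{lem:ties}(b) therefore gives a buyer $f$ with $b_f=\beta$ and $y_f=0$. She is not in $W'$, so at most $\tau-1$ members of $W'$ have budget $\beta$.
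\end{proof}

\begin{lemma}\label{lem:levels}
$\sum_{\beta\in P}\beta\le L$.
\end{lemma}

\begin{proof}
We assign to each $\beta\in P$ a separate active item whose critical price is at least $\beta$.

Choose $h\in W'$ with $b_h=\beta$. Since $h\in T$, Lemma~\ref{lem:ties} gives a path $h_0\to\dots\to h_t=h$ on which $\pi$ equals $\beta$, with $y_{h_0}=0$ and $b_{h_0}=\beta$. The sets $Y_{h_1},\dots,Y_{h_t}$ are nonempty, so every idle buyer on the path has budget $\beta$. Let $s$ be the least index such that $h_s$ is active or belongs to $W$. It exists because $h_t\in W$.

If $s=0$, then $h_0\in W$, and she is a source because $Y_{h_0}=\emptyset$.

If $s\ge1$, then $h_{s-1}$ has budget $\beta$ and is not a winner. Take $j\in S_{h_{s-1}}\cap Y_{h_s}$, so that $\rho_j=\beta$. If $j=z(i)$ for some $i\in W$, then $b_i\le\beta$ by \eqref{eq:z}, and Lemma~\ref{lem:winner} makes $h_{s-1}$ a winner. Hence $j\notin z(W)$. If $h_s$ is active, then so is $j$. Otherwise $h_s\in W$ and $Y_{h_s}=\{j\}$, so $h_s$ is a source.

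Thus we have found either an active item outside $z(W)$ with critical price exactly $\beta$, or a source with budget $\beta$. In the first case assign that item to $\beta$, and in the second assign the terminal item of the source. Items assigned in the first case have different critical prices. Items assigned in the second case lie in $z(W)$ and come from different sources. So no item is assigned twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By \eqref{eq:budget}, the active buyers have total budget at most $2R_0$. By Lemmata~\ref{lem:idle} and~\ref{lem:levels}, the idle winners have total budget at most $\tau L$. With \eqref{eq:L}, this gives
\[
\sum_{i\in I}p_i\le2R_0+\tau L\le\Big(2+\frac{3\tau}{2}\Big)\ALG .
\]
The outcome $\langle\mathbf Z,\mathbf p\rangle$ was arbitrary, so the first claim follows.

If the budgets are distinct, then $\tau=1$ and \eqref{eq:excess} applies. Every $i\in T$ is active and has $\lambda_i=y_i$, so $e_i=1$. Hence $\LW\le2R_0+\sum_{i\in T}\pi_i=R_0+L\le\frac52\ALG$.
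\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from three-dimensional matching, which is NP-complete~\cite{Karp}. The input consists of disjoint sets $E_1,E_2,E_3$ of size $q\ge1$ and a set $F\subseteq E_1\times E_2\times E_3$. The question is whether some $q$ triples of $F$ cover all elements. We may assume that each $e\in E_1$ lies in $d_e\ge1$ triples, and so $|F|\ge q$.

We may also assume that no two triples agree in both of their last two coordinates. To arrange this, take each triple $t=(e_1,e_2,e_3)$, add a new element $t_k$ to $E_k$ for $k=1,2,3$, and replace $t$ by
\[
(t_1,t_2,t_3),\qquad(e_1,e_2,t_3),\qquad(t_1,t_2,e_3).
\]
A perfect matching uses either the first of these triples alone or both of the others. This corresponds to omitting or using $t$, so the answer is unchanged.

\medskip\noindent\textit{The market.} Let $K=(4|F|)^{\lceil1/\delta\rceil+1}$. There are $K$ \emph{main items}, one \emph{element item} for each $e\in E_2\cup E_3$, and $d_e-1$ \emph{spare items} for each $e\in E_1$. The spare items play the role of the dummy jobs in the reduction of Lenstra, Shmoys and Tardos~\cite{LST}. All valuations equal $3$, and the buyers are as follows.
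\begin{itemize}
\item There are $K$ \emph{small buyers} with budget $1$, who want all the main items.
\item Each element item has two \emph{guards} with budget $1$, who want only that item.
\item Each $(e_1,e_2,e_3)\in F$ has a \emph{triple buyer} with budget $2$. She wants the main items, the spare items of $e_1$, and the element items $e_2$ and $e_3$.
\end{itemize}
Both $n$ and $m$ are at most $K+5|F|\le2K$, which is polynomial for fixed $\delta$.

\medskip\noindent\textit{If a perfect matching exists, then $\OPT\ge K$.} Sell to each triple buyer in the matching her two element items, at a total price of $2$. Sell to every other triple buyer one of her spare items, and to every small buyer one main item, at price $1$ each.

A buyer who holds a pair has utility $4$, and a buyer who holds a single item has utility $2$. No single item gives anyone more than $2$. Only triple buyers can afford a pair. Each of them wants at most one item of another buyer's pair, so that pair gives her at most $1$. The guards cannot afford the bundles that contain their items. The outcome is therefore pairwise envy-free, and its revenue is at least $K$.

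\medskip\noindent\textit{If no perfect matching exists, then $\OPT\le2|F|$.} Consider a pairwise envy-free outcome. Every bundle that contains an element item costs more than $1$. Otherwise both guards of that item would need positive utility, and both would have to hold it. In particular, the guards pay nothing.

Suppose that some small buyer pays a positive amount. Her bundle contains a main item and costs at most $1$. Every small buyer and every triple buyer must then have utility at least $2$. So each of the $K$ small buyers holds a main item, and no triple buyer holds one.

For each $e\in E_1$, one of the $d_e$ triple buyers with first coordinate $e$ holds no spare item of $e$. She must hold one of her element items, so she pays more than $1$. Since her utility is at least $2$, she holds both of her element items. These $q$ buyers have disjoint bundles, so their triples form a perfect matching, a contradiction. Hence only triple buyers pay, and the revenue is at most $2|F|$.

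\medskip
When a perfect matching exists, an algorithm as in the theorem earns at least
\[
K/(2K)^{1-\delta}\ge K^\delta/2>2|F| .
\]
Its revenue therefore decides three-dimensional matching. \qed

\section{Limits of item pricing}\label{app:limits}

Let $\OPT_{\rm item}$ be the supremum of the revenue over envy-free outcomes. In such an outcome no buyer holds an item whose price exceeds her value for it, because she could drop it. In particular, a buyer pays only for items that she wants. We also use the following fact.

\begin{lemma}\label{lem:uniform}
Consider an envy-free outcome and a group of buyers with the same preference-set $S$. If at least two of them hold items of $S$, then all items of $S$ held by the group have the same price.
\end{lemma}

\begin{proof}
If two members held items of $S$ with different prices, the holder of the dearer item would gain by exchanging it for the cheaper one. Two items of the same member can each be compared with an item of another member.
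\end{proof}

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\kappa\in[1,2)$. Over markets with $b_i\ge\kappa v_i$ for all $i$, the supremum of $\LW/\OPT_{\rm item}$ is at least $2+\ln(2/\kappa)$, and the supremum of $\OPT/\OPT_{\rm item}$ is at least $3-\kappa/2$.
\item[(b)] Let $s\ge1$ be an integer. Over tie-free markets with $b_i\ge sv_i$ for all $i$, the supremum of $\OPT/\OPT_{\rm item}$ is at least $2$.
\item[(c)] Let $\tau\ge2$. Over markets in which $b_i<v_i$ for all $i$ and at most $\tau$ buyers share a budget, the supremum of $\OPT/\OPT_{\rm item}$ is at least $3\tau/2+1$.
\item[(d)] There is a market with $\tau=2$, containing buyers of both classes, in which $\OPT_{\rm item}=0<\OPT$.
\end{enumerate}
\end{theorem}

Part (d) shows that the hypothesis $\tau\le1$ in Theorem~\ref{thm:main}(i) cannot be relaxed to $\tau\le2$, whatever the constant.

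\begin{proof}
(a) Let $\lambda=2/\kappa\in(1,2]$ and $K\ge4$. There are $2K-1$ items, and everyone wants all of them. For $i=1,\dots,K$, buyer $i$ has budget $2$ and valuation $v_i=\min\{\lambda,(K+1)/i\}>1$. Buyer $0$ has valuation $1$ and budget $2K$.

We claim that $\OPT_{\rm item}\le K+1$. If buyer $0$ holds an item, then it costs at most $1$, and every other buyer must hold an item too. So if at most one buyer holds items, the revenue is at most $2$. Otherwise, by Lemma~\ref{lem:uniform}, all sold items have one price $p$, and there are at least two of them. If $p\le1$, each of the buyers $1,\dots,K$ must hold at least two items, which is impossible. Hence $p>1$. Now buyer $0$ holds nothing. Each other buyer $i$ holds at most one item, and only if $i\le(K+1)/p$. This proves the claim.

Giving one item to each of the buyers $1,\dots,K$ and the rest to buyer $0$ shows that
\[
\LW\ge K-1+\sum_{i=1}^Kv_i\ge K+K\int_0^1\min\{\lambda,1/t\}\,dt-O(1)=(2+\ln\lambda)K-O(1).
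\]

Next let $k=\lfloor K/\lambda\rfloor$. Sell one item at price $\lambda$ to each of the buyers $1,\dots,k$, whose valuations equal $\lambda$. Sell the other $2K-1-k$ items to buyer $0$ at a total price of $2K-1-k>2$. Every buyer has utility zero, and no bundle gives anyone positive utility. Hence $\OPT\ge\lambda k+2K-1-k=(3-\kappa/2)K-O(1)$. Letting $K\to\infty$ proves (a).

\smallskip
(b) There are $m\ge2s+1$ items and two buyers, who want all of them. Let $b_1=m-s-1$, $v_1=b_1/s$, $b_2=m+1$ and $v_2=1$. Buyer $2$ has no firm bid, so the market is tie-free. Selling $s$ items to buyer $1$ for $b_1$, and the rest to buyer $2$ for $m-s$, is pairwise envy-free. Thus $\OPT\ge2m-2s-1$.

Consider an envy-free outcome. If buyer $2$ holds an item, then by Lemma~\ref{lem:uniform} all sold items cost at most $1$. If she does not, the revenue is at most $b_1$. So $\OPT_{\rm item}\le m$, and letting $m\to\infty$ proves (b).

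\smallskip
(c) Let $0<\eta<1/2$, and let all valuations equal $3$. There are $3\tau-1$ \emph{common items} and $5\tau$ \emph{guarded items}, and the buyers are as follows.
\begin{itemize}
\item There are $2\tau$ \emph{core buyers}, who want all common and all guarded items. Half of them have budget $2$, and the other half have budget $1+\eta$.
\item Each guarded item has two guards who want only that item. They share a budget in $(1,1+\eta)$, which is different for different items.
\item Each common item $c$ has a \emph{team} of $\tau$ buyers. They want $c$ and $\tau-1$ further items that nobody else wants. They share a budget in $(1-\eta,1)$, which is different for different teams.
\end{itemize}
Give three guarded items to each core buyer with budget $2$, and two to each other core buyer. Give one wanted item to each team member. Charge each of these buyers her whole budget. The guards cannot afford the bundles that contain their items. Each core buyer has a best bundle among those she can afford, and a team member wants nothing from bundles outside her team. So the outcome is pairwise envy-free, and
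\[
\OPT\ge3\tau+(3\tau-1)\tau(1-\eta).
\]

Now consider an envy-free outcome. A guarded item costs more than the budget of its guards, since they cannot both hold it. So the guards pay nothing.

Suppose that the cheapest common item has price $p\le1$. Then every core buyer holds a wanted item, and by Lemma~\ref{lem:uniform} all these items have one price. This price is $p$, because a core buyer who does not hold the cheapest item could switch to it. So all these items are common, and each buyer with budget $2$ must hold at least two of them. This requires $3\tau$ common items, a contradiction. Hence all common items cost more than $1$.

A team can therefore afford at most $\tau-1$ of its items. If one member held a wanted item, all $\tau$ members would have to. So the teams pay nothing. Each core buyer holds at most one wanted item. If a core buyer with budget $1+\eta$ holds one, then by Lemma~\ref{lem:uniform} the revenue is at most $2\tau(1+\eta)$. Otherwise it is at most $2\tau$. As $\eta\to0$, the resulting lower bound on $\OPT/\OPT_{\rm item}$ tends to $3\tau/2+1$.

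\smallskip
(d) There are two items. Each has two guards with valuation $3$ who want only that item. The budgets of the guards are $1$ for the first item and $3/2$ for the second. One more buyer has valuation $1$ and budget $2$, and wants both items. Envy-free item prices must exceed the budgets of the guards, so nothing is sold. Selling both items to the last buyer for $2$ is pairwise envy-free.
\end{proof}

\end{document}
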